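\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathbb L}
\newcommand{\F}{\mathcal F}
\newcommand{\ee}{\mathbf e}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title[Bounded and Almost Periodic Solutions of fDE]{Bounded and Almost Periodic Solutions of Scalar, Cooperative and Nonexpansive Equations Driven by the Fractional Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider differential equations with almost periodic coefficients and additive fractional noise of any Hurst index $H$, the noise coefficient being sufficiently H\"older continuous if $H<1/2$. For a scalar equation with Lipschitz drift and nonzero noise, we prove that a $\theta$-almost periodic solution exists if and only if some solution is bounded in probability on a half-line, and that it is then the only bounded solution on $\R$. Neither contraction nor dissipativity is assumed. Under nondegeneracy conditions on the noise at one time, the criterion on $\R_+$ extends to nonexpansive systems and, for adapted solutions, to cooperative systems. For semilinear equations with a growth bound, this removes the smallness condition of Marie and Raynaud de Fitte in the cooperative case and reaches its critical value in general. A planar example shows that, for adapted solutions of general systems, this value cannot be exceeded.
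\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}\label{section_introduction}
One of the oldest questions on almost periodic differential equations is whether a bounded solution forces the existence of an almost periodic one. The answer is positive for linear equations with constant coefficients (Bohr and Neugebauer \cite{BN26}) and for scalar periodic equations (Massera \cite{MASSERA50}). It is negative for scalar almost periodic equations, see Opial \cite{OPIAL61} and Fink and Frederickson \cite{FF71}. Existence theorems therefore usually add a separation, stability or contraction hypothesis.

For stochastic equations, almost periodicity in square mean is too strong a requirement (see Mellah and Raynaud de Fitte \cite{MRF13}). One may work in distribution, as Liu and Wang \cite{LW16} do under separation conditions. A finer notion, which keeps track of the dependence on the noise, is $\theta$-almost periodicity, due to Zhang and Zheng \cite{ZZ19} and Raynaud de Fitte \cite{RF20}. We study it for the equation
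\begin{equation}\label{main_equation}
dX(t)=f(t,X(t))dt+\sigma(t)dB(t)\textrm{ $;$ }t\in\R,
\end{equation}
where $B$ is a two-sided fractional Brownian motion (fBm) in $\R^d$ with Hurst index $H\in]0,1[$, and $f$, $\sigma$ are almost periodic in time. Our starting point is the main theorem of Marie and Raynaud de Fitte \cite[Theorem 3.3]{MRF20} on the semilinear equation
\begin{equation}\label{semilinear_equation}
dX(t)=(AX(t)+b(t,X(t)))dt+\sigma(t)dB(t)\textrm{ $;$ }t\in\R.
\end{equation}
It gives a unique $\theta$-almost periodic solution in square mean when $H>1/2$, $\|e^{At}\|\le\mathfrak c_Se^{-\mathfrak m_St}$, $b(t,.)$ is $\mathfrak c_b$-Lipschitz and
\[
\rho:=\frac{\mathfrak c_S\mathfrak c_b}{\mathfrak m_S}<1.
\]
Contraction also underlies the random quasi-periodic paths of Feng et al.~\cite{FQZ21} for It\^o equations, and the recent results of Chalishajar et al.~\cite{CKV26} on Weyl almost periodicity with fractional noise. Such arguments do not need the noise to be present.

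For autonomous equations, on the contrary, noise is known to create uniqueness (Crauel and Flandoli \cite{CF98}, Chueshov and Scheutzow \cite{CS04}). The result closest to ours is that of Flandoli et al.~\cite[Theorem 2.6 and Subsection 4.1]{FGS17}. They obtain an attracting stationary solution for order-preserving systems whose laws are already known to converge. This applies to scalar autonomous equations driven by the fBm when the drift is dissipative at large distances, as in the ergodic theorem of Hairer \cite{HAIRER05}. In higher dimension, still for autonomous equations, Panloup and Richard \cite{PR20} treat nonexpansive drifts which are strictly contracting outside a ball, and Blessing Neam\c tu and Ghani Varzaneh \cite{BGV26} prove a weak form of synchronization for dissipative drifts and large noise.

We show that, for three classes of almost periodic equations, an arbitrarily small noise reduces the existence problem to its obvious necessary condition, boundedness in probability. Throughout, $f(t,.)$ is locally Lipschitz and one-sided Lipschitz, and $\sigma$ is H\"older continuous of order greater than $1/2-H$ if $H<1/2$.

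Section \ref{section_preliminaries} contains the definitions and two Gaussian estimates, which take the place of the Markov property. Section \ref{section_ap_solutions} contains the main results.
\begin{enumerate}
\item Let $d=1$, $f$ be globally Lipschitz in $x$ and $\sigma\not\equiv0$. Equation (\ref{main_equation}) has a $\theta$-almost periodic solution in probability if and only if it has a solution, possibly anticipating, which is bounded in probability on a half-line. The almost periodic solution attracts the other ones either forward or backward in time (Theorem \ref{scalar_theorem}).
\item Let $f$ be cooperative, and let the range of some $\sigma(t_0)$ contain a vector with positive coordinates. An adapted $\theta$-almost periodic solution exists if and only if some adapted solution is bounded in probability on $\R_+$ (Theorem \ref{cooperative_theorem}).
\item The same equivalence holds, without adaptedness, if the flow is nonexpansive for the Euclidean norm and some $\sigma(t_0)$ is invertible (Theorem \ref{nonexpansive_theorem}).
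\end{enumerate}
In each case, the almost periodic solution is the only solution on $\R$ which is bounded in probability. The coefficient $\sigma$ may vanish on long intervals and change sign.

Section \ref{section_semilinear} returns to Equation (\ref{semilinear_equation}), under a growth bound which holds in particular if $\rho<1$ or if $b$ is bounded. Theorem \ref{semilinear_theorem} gives a unique $\theta$-almost periodic solution in $p$-mean, for all $p$, in three cases: $\rho<1$, which contains the existence and uniqueness result of \cite{MRF20}; $\rho=1$ with some $\sigma(t_0)$ invertible; and any $\rho$ in the cooperative setting above. Proposition \ref{counterexample} exhibits a planar equation, with $\rho$ arbitrarily close to $1$ and some $\sigma(t_0)$ invertible, which has no adapted $\theta$-almost periodic solution.
\\
\\
\textbf{Notations and basic properties:}
\begin{enumerate}
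\item $\|.\|$ is the Euclidean norm or the associated operator norm, and $\mathbb B_R$ is the closed ball of center $0$ and radius $R$. Inequalities between vectors are understood coordinatewise, and $\ee:=(1,\dots,1)$.
\item $(\Omega,\mathcal A,\PP)$ is the completed canonical space of $B$. The shifts $\theta_t\omega:=\omega(t+\cdot)-\omega(t)$ preserve $\PP$. The completed $\sigma$-algebra generated by the increments of $B$ between times $s$ and $t$ is $\F_s^t$. A process $Y$ is \emph{adapted} if each $Y(t)$ is $\F_{-\infty}^t$-measurable.
\item $d_p$ is the distance of $\LL^p(\Omega;\R^d)$ for $p\ge1$, and $d_0(U,V):=\E(\|U-V\|\wedge1)$.
\item A family $(Y_i)$ is \emph{bounded in probability} if $\sup_i\PP(\|Y_i\|>R)\to0$ as $R\to\infty$.
\item If $g\mapsto Y^g$ is continuous in probability and $O$ is open, then $g\mapsto\PP(Y^g\in O)$ is lower semicontinuous. So, an upper bound on this function extends from a dense set to the whole space, and a positive function of this type has a positive minimum on every compact set.
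\end{enumerate}

\section{Preliminaries}\label{section_preliminaries}
We successively describe the coefficients, the noise and the flow of Equation (\ref{main_equation}).

\subsection{Almost periodic coefficients and $\theta$-almost periodic processes}
A continuous map $h$ from $\R$ into a complete metric space is \emph{almost periodic} if, for every $\varepsilon>0$, the set of all $\tau$ such that $\sup_t\mathrm{dist}(h(t+\tau),h(t))\le\varepsilon$ is relatively dense, that is, meets all sufficiently long intervals. The range of $h$ is then relatively compact. The next definition is taken from \cite{RF20,MRF20}.

\begin{definition}
Let $Y$ be a continuous process, and put $\mathfrak T_\tau Y(t,\omega):=Y(t+\tau,\theta_{-\tau}\omega)$. For $p\ge1$ (resp.~$p=0$), $Y$ is \emph{$\theta$-almost periodic in $p$-mean} (resp.~\emph{in probability}) if $(t,\tau)\mapsto\mathfrak T_\tau Y(t)$ is continuous in $\LL^p$ and if, for every $\varepsilon>0$, the set of all $\tau$ such that $\sup_td_p(\mathfrak T_\tau Y(t),Y(t))\le\varepsilon$ is relatively dense. It is \emph{$\theta$-$\tau$-periodic} if $\mathfrak T_\tau Y=Y$.
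\end{definition}

\begin{remark}\label{remark_tilde}
Put $\widetilde Y(t):=Y(t)\circ\theta_{-t}$, so that $\mathfrak T_\tau Y(t)=\widetilde Y(t+\tau)\circ\theta_t$. The shifts act on $\LL^p$ as a strongly continuous group of isometries. Hence $Y$ is $\theta$-almost periodic if and only if $\widetilde Y:\R\to\LL^p$ is almost periodic. In particular, $Y$ is then bounded in probability.
\end{remark}

\noindent
The following assumption is in force in the whole paper.

\begin{assumption}\label{standing_assumption}
The functions $f:\R\times\R^d\to\R^d$ and $\sigma:\R\to\mathcal M_d(\R)$ satisfy:
\begin{enumerate}
\item For every $R$, the map $t\mapsto f(t,.)_{|\mathbb B_R}$ is almost periodic for the uniform norm, and $f(t,.)$ is Lipschitz on $\mathbb B_R$ uniformly in $t$.
\item There is $L\ge0$ such that $\langle f(t,x)-f(t,y),x-y\rangle\le L\|x-y\|^2$ for all $t,x,y$.
\item $\sigma$ is almost periodic. If $H<1/2$, it is also uniformly $\alpha$-H\"older continuous on $\R$ for some $\alpha>1/2-H$.
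\end{enumerate}
\end{assumption}

\noindent
Write $g_0:=(f,\sigma)$, and let $g\cdot\tau$ be the time translate by $\tau$ of a pair $g=(f_g,\sigma_g)$. The \emph{hull} $\K$ is the closure of $\{g_0\cdot\tau\,;\,\tau\in\R\}$ for the uniform convergence on the sets $\R\times\mathbb B_R$. Its elements satisfy Assumption \ref{standing_assumption} with the same constants. We use the following classical facts (see Levitan and Zhikov \cite{LZ82}): $\K$ is a compact metric space, $t\mapsto g_0\cdot t$ is almost periodic, and $\{g\cdot\tau\,;\,\tau\in I\}$ is dense in $\K$ for every $g\in\K$ and every half-line $I$.

\begin{lemma}\label{recurrence}
For every $t_0\in\R$ and $\varepsilon>0$, there exist $\delta\in]0,\varepsilon]$ and $\ell>\delta$ such that, for every $g\in\K$, every closed interval of length $\ell$ contains an interval $[s,s+\delta]$ on which $\|\sigma_g-\sigma(t_0)\|\le\varepsilon$.
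\end{lemma}

\begin{proof}
Choose $\delta$ such that $\|\sigma-\sigma(t_0)\|\le\varepsilon/2$ on $[t_0,t_0+\delta]$, and translate this interval by the $\varepsilon/2$-almost periods of $\sigma$. This gives an $\ell$ which works for all translates of $g_0$. The property passes to their limits because $s$ ranges over a compact set.
\end{proof}

\subsection{Wiener integrals and two estimates for the fBm}
For a step function $u:\R\to\R^d$,
\begin{equation}\label{spectral}
\E\left(\left|\int_\R\langle u,dB\rangle\right|^2\right)=\mathfrak c_H\int_\R\|\widehat u(\xi)\|^2|\xi|^{1-2H}d\xi,
\end{equation}
and the Wiener integral is the extension of this isometry (see Pipiras and Taqqu \cite{PT00}). Up to a constant, the right-hand side equals $\iint\langle u(s),u(t)\rangle|t-s|^{2H-2}dsdt$ if $H>1/2$, and $\iint\|u(t)-u(s)\|^2|t-s|^{2H-2}dsdt$ if $H<1/2$. Therefore
\[
\E\left(\left\|\int_s^th(u)dB(u)\right\|^2\right)\le\mathfrak c\,N(h)^2(t-s)^{2H}\textrm{ $;$ }0\le t-s\le1,
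\]
where $N$ is the uniform norm if $H\ge1/2$, and the $\alpha'$-H\"older norm, for a fixed $\alpha'\in]1/2-H,\alpha[$, if $H<1/2$. By interpolation, $g\mapsto\sigma_g$ is continuous for $N$. By Gaussianity and Kolmogorov's criterion,
\[
Z^g(s,t):=\int_s^t\sigma_g(u)dB(u)
\]
has a continuous version, and $g\mapsto Z^g(0,.)$ is continuous from $\K$ into the space $\LL^p(\Omega;C^0([-T,T],\R^d))$ for all $p\ge1$ and $T>0$.

Let $k\in C_c^\infty(\R,\R^d)$. Since $\int\|\widehat k(\xi)\|^2|\xi|^{2H-1}d\xi<\infty$, the linear form $u\mapsto\int\langle u,k\rangle dt$ is continuous for the norm (\ref{spectral}). So, the Gaussian space of $B$ contains a unique $W(k)$ such that
\[
\E\left(W(k)\int_\R\langle u,dB\rangle\right)=\int_\R\langle u,k\rangle dt\quad\textrm{for all }u.
\]
For a random variable $F$, put $F^k(\omega):=F(\omega+\int_0^\cdot k)$. By the Cameron--Martin theorem (see Bogachev \cite{BOGACHEV98}), $F^k$ is well defined almost surely and, if $F$ is bounded,
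\begin{equation}\label{cameron_martin}
\E(F^k)=\E(F\mathcal E(k))\quad\textrm{with}\quad\mathcal E(k):=\exp\left(W(k)-\tfrac12\E(W(k)^2)\right).
\end{equation}
Moreover, $Z^g(s,t)^k=Z^g(s,t)+\int_s^t\sigma_g(u)k(u)du$. In other words, the shift by $k$ adds the forcing term $\sigma_gk$ to the equation.

Given $\delta>0$, we fix a nonnegative $\chi\in C_c^\infty(]0,\delta[)$ with integral $1$, and we put $k_{s,w}:=\chi(\cdot-s)w$ for $s\in\R$ and $w\in\R^d$. Our first estimate is a Gaussian counterpart of the classical bound on the total influence of a monotone Boolean function (see O'Donnell \cite[Chapter 2]{ODONNELL14}).

\begin{lemma}\label{influence}
For all $\delta,\lambda>0$, there is a sequence $\eta_n(\lambda)\to0$ such that
\[
\left|\frac1n\sum_{j=1}^n\E(F^{k_j}-F)\right|\le\eta_n(\lambda)
\]
whenever $|F|\le1$ and $k_j=k_{s_j,w_j}$, with $s_{j+1}\ge s_j+\delta$ and $\|w_j\|\le\lambda$.
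\end{lemma}

\begin{proof}
The coordinates of $B$ are independent with stationary increments, so
\[
\E(W(k_{s,w})W(k_{s',w'}))=\langle w,w'\rangle\gamma(s-s')
\]
for a bounded function $\gamma$. If $W$ is the integral of a step function, then $\E(W\cdot W\circ\theta_t)\to0$ as $|t|\to\infty$, by (\ref{spectral}) and the Riemann--Lebesgue lemma. This property passes to $\LL^2$-limits, hence $\gamma$ vanishes at infinity. By (\ref{cameron_martin}) and the Cauchy--Schwarz inequality, the square of the quantity to be estimated is at most
\begin{align*}
\E\left(\left|\frac1n\sum_{j=1}^n(\mathcal E(k_j)-1)\right|^2\right)
&=\frac1{n^2}\sum_{i,j=1}^n\left(e^{\langle w_i,w_j\rangle\gamma(s_i-s_j)}-1\right)\\
&\le\frac2n\sum_{i=0}^{n-1}\sup_{|t|\ge i\delta}\left(e^{\lambda^2|\gamma(t)|}-1\right),
\end{align*}
which tends to $0$.
\end{proof}

\noindent
The second estimate replaces the independence of the past and the future.

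\begin{lemma}\label{decoupling}
There is $\kappa\ge1$, depending only on $H$, such that for every $s\in\R$, $E\in\F_{-\infty}^s$ and $E'\in\F_s^\infty$,
\[
\PP(E\cap E')\ge(\PP(E)\PP(E'))^\kappa.
\]
\end{lemma}

\begin{proof}
We may take $s=0$. We rely on two published results.
\begin{itemize}
\item The Hilbert transform is bounded on $\LL^2(\R,|\xi|^\beta d\xi)$ if $|\beta|<1$, since this weight satisfies the $A_2$ condition (Hunt et al.~\cite{HMW73}).
\item If $(U,V)$ is a centered Gaussian vector whose covariance matrix dominates $p\,\mathrm{diag}(\mathrm{Cov}(U),\mathrm{Cov}(V))$, with $p>0$, then
\[
\E(h_1(U)h_2(V))\ge\E(h_1(U)^p)^{1/p}\,\E(h_2(V)^p)^{1/p}
\]
for all nonnegative measurable $h_1,h_2$. This form of reverse hypercontractivity is Chen et al.~\cite[Theorem 1.(ii)]{CDP15}.
\end{itemize}
Let $u$ be a step function and $u_\pm:=u\mathbf 1_{\R_\pm}$. The Fourier transforms of $u_\pm$ are fixed linear combinations of $\widehat u$ and of its Hilbert transform. Since $|1-2H|<1$, the first result and (\ref{spectral}) provide $p\in]0,1]$, depending only on $H$, such that
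\[
\mathrm{Var}\int\langle u,dB\rangle\ge p\left(\mathrm{Var}\int\langle u_-,dB\rangle+\mathrm{Var}\int\langle u_+,dB\rangle\right).
\]
Thus the second result applies to any finite families $U$ and $V$ of increments of $B$, over $\R_-$ and $\R_+$ respectively. This proves the lemma, with $\kappa=1/p$, for events depending on finitely many increments. The general case follows by approximation.
\end{proof}

\subsection{The flow}
A \emph{solution} to Equation (\ref{main_equation}) on an interval $I$ is a continuous process $X$, not necessarily adapted, such that almost surely
\[
X(t)=X(s)+\int_s^tf(u,X(u))du+Z^{g_0}(s,t)\textrm{ $;$ }\forall s,t\in I.
\]
When $I$ is not specified, $I=\R$. Replace $g_0$ by $g\in\K$ and $Z^g(s,.)$ by a continuous path $z$ with $z(s)=0$. Then $y:=X-z$ solves $y'=f_g(t,y+z)$, and Assumption \ref{standing_assumption}.(2) gives
\begin{equation}\label{a_priori}
\|y(t)\|\le e^{L(t-s)}\left(\|y(s)\|+\int_s^t\|f_g(u,z(u))\|du\right)\textrm{ $;$ }t\ge s.
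\end{equation}
So, the Cauchy problem has a unique solution on $[s,\infty[$. By Gronwall's lemma, it depends continuously on the initial value, on $f_g$ and on $z$. We denote by $\varphi^g_{s,t}(x)$ the value at time $t$ of the solution driven by $Z^g$ and starting from $x$ at time $s$, and by $\psi^g_{s,t}(x)$ the same quantity for $z=0$. We omit $g$ when $g=g_0$. The following properties are now immediate, and will be used without further mention:
\begin{itemize}
\item $\varphi^g_{s,t}(x)$ is $\F_s^t$-measurable and continuous in probability with respect to $g$;
\item $\varphi^g_{s,t}\circ\varphi^g_{r,s}=\varphi^g_{r,t}$, and $\varphi^g_{s+\tau,t+\tau}(x)=\varphi^{g\cdot\tau}_{s,t}(x)\circ\theta_\tau$ almost surely;
\item for fixed $x$ and $T$, the family $(\varphi^g_{0,t}(x))_{g\in\K,t\in[0,T]}$ is bounded in probability.
\end{itemize}
The next lemma states that the noise can imitate an instantaneous jump.

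\begin{lemma}\label{impulse}
Consider $g\in\K$, $0<t_1\le T$ and $w\in\R^d$, and put
\[
J(x):=\psi^g_{t_1,T}(\psi^g_{0,t_1}(x)+\sigma_g(t_1)w).
\]
For all $x,x'\in\R^d$, the point $(J(x),J(x'))$ belongs to the support of the law of $(\varphi^g_{0,T}(x),\varphi^g_{0,T}(x'))$.
\end{lemma}

\begin{proof}
The support of the centered Gaussian variable $Z^g(0,.)$ in $C^0([0,T],\R^d)$ contains $0$. By (\ref{cameron_martin}), it also contains $\int_0^\cdot\sigma_gk$ for every $k\in C_c^\infty$. Take $k_n=\chi_nw$, where $\chi_n\ge0$ has integral $1$ and is supported in $]t_1-1/n,t_1[$. The paths $z_n:=\int_0^\cdot\sigma_gk_n$ are uniformly bounded and converge at every point to $z:=\sigma_g(t_1)w\mathbf 1_{[t_1,T]}$. By (\ref{a_priori}) and Gronwall's lemma, the solution to $y_n'=f_g(t,y_n+z_n)$ starting from $x$ converges uniformly to that of $y'=f_g(t,y+z)$. Hence $y_n(T)+z_n(T)\to J(x)$, and likewise for $x'$. We conclude because the solution is a continuous function of the driving path and supports are closed.
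\end{proof}

\section{Bounded, almost periodic and periodic solutions to Equation (\ref{main_equation})}\label{section_ap_solutions}
We first reduce the problem to two properties of the flow, uniform over the hull. We then derive these properties from the existence of one bounded solution.

\begin{definition}\label{definition_AP}
Equation (\ref{main_equation}) has \emph{Property (AP)} if it has a solution $X$ such that:
\begin{enumerate}
\item $X$ is adapted and $\theta$-almost periodic in probability;
\item $X$ is the only solution on $\R$, adapted or not, which is bounded in probability;
\item for every $R>0$,
\[
\lim_{t\to\infty}\sup_{s\in\R}\E\left(1\wedge\sup_{x\in\mathbb B_R}\|\varphi_{s,s+t}(x)-X(s+t)\|\right)=0.
\]
\end{enumerate}
\end{definition}

\begin{proposition}\label{criterion}
Equation (\ref{main_equation}) has Property (AP) under the two following conditions:
\begin{itemize}
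\item[(T)] for every $x\in\R^d$, the family $(\varphi^g_{0,t}(x))_{g\in\K,t\ge0}$ is bounded in probability;
\item[(S)] for every $R>0$, $D_R(t):=\sup_{g\in\K}\E(1\wedge\mathrm{diam}\,\varphi^g_{0,t}(\mathbb B_R))\to0$ as $t\to\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
This is the usual pullback construction. The maps $\Phi_t:g\mapsto\varphi^g_{-t,0}(0)$ are continuous from $\K$ into $\LL^0$. For $t'\ge t\ge0$, we have $\Phi_{t'}(g)=\varphi^g_{-t,0}(\varphi^g_{-t',-t}(0))$, so
\[
d_0(\Phi_{t'}(g),\Phi_t(g))\le\sup_{g'\in\K,\,u\ge0}\PP(\|\varphi^{g'}_{0,u}(0)\|>R)+D_R(t).
\]
By (T) and (S), $\Phi_t$ converges uniformly to a continuous map $\Phi:\K\to\LL^0$. Put
\[
X(t):=\Phi(g_0\cdot t)\circ\theta_t=\lim_{s\to-\infty}\varphi_{s,t}(0)\quad\textrm{(in probability)}.
\]
This process is adapted, and $X(t)=\varphi_{s,t}(X(s))$ almost surely for $s\le t$. Its version given by $\varphi_{n,t}(X(n))$ on $[n,n+1[$, $n\in\mathbb Z$, is a solution. Since $\Phi$ is uniformly continuous, $\widetilde X(t)=\Phi(g_0\cdot t)$ is almost periodic, and Remark \ref{remark_tilde} gives (1). Finally, for any random vector $\zeta$,
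\[
d_0(\varphi_{s,s+t}(\zeta),X(s+t))\le\PP(\|\zeta\|>R)+\PP(\|X(s)\|>R)+D_R(t).
\]
Taking $\zeta=Y(s)$, where $Y$ is a bounded solution, and letting $s\to-\infty$ with $s+t$ fixed and then $R\to\infty$, we get (2). The same bound, with the supremum over a ball inside the expectation, gives (3).
\end{proof}

\subsection{Cooperative case}
In this subsection, $f$ and $\sigma$ also satisfy the following assumption. For $d=1$, it only means that $\sigma\not\equiv0$.

\begin{assumption}\label{cooperative_assumption}
\begin{enumerate}
\item $f$ is cooperative: $f_i(t,x)\le f_i(t,y)$ whenever $x\le y$ and $x_i=y_i$.
\item There exist $t_0\in\R$ and $w\in\R^d$ such that $\sigma(t_0)w$ has positive coordinates.
\end{enumerate}
\end{assumption}

\noindent
Every $f_g$ is then cooperative. Normalize $w$ so that $\sigma(t_0)w\ge2\ee$. By Lemma \ref{recurrence}, we can fix $\delta$ and $\ell$ such that, with
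\[
\K_0:=\{g\in\K:\sigma_g(u)w\ge\ee\textrm{ for all }u\in[0,\delta]\},
\]
every interval $[r,r+\ell-\delta]$ contains, for each $g\in\K$, a time $s$ such that $g\cdot s\in\K_0$. Such a time is called \emph{active} for $g$. Note that $\K_0$ is compact.

\begin{lemma}\label{overtaking}
Let $Y$ and $Y^*$ solve the equation with coefficients $g\in\K$, with the same path of the noise and additional continuous forcing terms $h\le h^*$.
\begin{enumerate}
\item If $Y(s)\le Y^*(s)$, then $Y(t)\le Y^*(t)$ for $t\ge s$.
\item If $h^*-h\ge\lambda\chi(\cdot-s)\ee$ and $\|Y(s)-Y^*(s)\|\le\lambda e^{-L\delta}$, then $Y(t)\le Y^*(t)$ for $t\ge s+\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P$ be the coordinatewise positive part of the $C^1$ function $Y-Y^*$. If $P_i>0$, then $Y\le Y^*+P$ with equality in coordinate $i$, so $f_{g,i}(t,Y)\le f_{g,i}(t,Y^*+P)$. With $m:=\min_i(h_i^*-h_i)\ge0$, we obtain
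\[
\tfrac12(\|P\|^2)'\le\langle P,f_g(t,Y^*+P)-f_g(t,Y^*)\rangle-\langle P,h^*-h\rangle\le L\|P\|^2-m\|P\|.
\]
This proves (1). In case (2), if $P$ did not vanish on $[s,s+\delta]$, we would get $\|P(s+\delta)\|\le e^{L\delta}\|P(s)\|-\lambda\le0$. So $P$ vanishes at some time of this interval, and (1) applies from then on.
\end{proof}

\noindent
Using the noise to reverse the order of two solutions is a familiar idea for Markov processes, see Butkovsky and Scheutzow \cite{BS20}. Here it is combined with Lemma \ref{influence}.

\begin{theorem}\label{cooperative_theorem}
Under Assumptions \ref{standing_assumption} and \ref{cooperative_assumption}, the following are equivalent:
\begin{itemize}
\item[(i)] Equation (\ref{main_equation}) has an adapted solution on $\R_+$ which is bounded in probability;
\item[(ii)] it has an adapted solution which is $\theta$-almost periodic in probability;
\item[(iii)] it has Property (AP).
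\end{itemize}
\end{theorem}

\begin{proof}
Clearly (iii) implies (ii), and (ii) implies (i) by Remark \ref{remark_tilde}. By Proposition \ref{criterion}, it is enough to show that (i) implies (T), and that (T) implies (S).
\\
\\
\emph{Step 1.} Let $Y$ be as in (i), put $\varepsilon(R):=\sup_{t\ge0}\PP(\|Y(t)\|>R)$, and choose $M_0$ with $\varepsilon(M_0)\le1/2$. Fix $M>0$. By Lemma \ref{impulse} with $t_1=T=\delta$, the support of $\varphi^g_{0,\delta}(x)$ contains a line directed by $\sigma_g(\delta)w$. So, for $g\in\K_0$, all the coordinates of $\varphi^g_{0,\delta}(x)$ are greater than $M$ with positive probability, and they are all less than $-M$ with positive probability. By lower semicontinuity, there is $\mathfrak c_M>0$ such that
\[
\PP(\varphi^g_{0,\delta}(-M_0\ee)\ge M\ee)\ge\mathfrak c_M\quad\textrm{and}\quad\PP(\varphi^g_{0,\delta}(M_0\ee)\le-M\ee)\ge\mathfrak c_M\textrm{ $;$ }\forall g\in\K_0.
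\]
Let $s\ge0$ be active for $g_0$, $t\ge s+\delta$ and $1\le i\le d$. Consider the events
\begin{gather*}
E_1:=\{\|Y(s)\|\le M_0\},\quad E_2:=\{\varphi_{s,s+\delta}(-M_0\ee)\ge M\ee\},\\
E_3:=\{\varphi_{s+\delta,t}(M\ee)_i>R\}.
\end{gather*}
They belong to $\F_{-\infty}^s$, $\F_s^{s+\delta}$ and $\F_{s+\delta}^\infty$ respectively. On their intersection, $Y_i(t)>R$ by Lemma \ref{overtaking}.(1). Two applications of Lemma \ref{decoupling} give $\varepsilon(R)\ge((\mathfrak c_M/2)^\kappa\PP(E_3))^\kappa$. The event $\{\varphi_{s+\delta,t}(-M\ee)_i<-R\}$ satisfies the same bound.

Now let $r\ge0$ and $t\ge r+\ell$, and take an active time $s\in[r,r+\ell-\delta]$. Since the flow preserves the order,
\[
\PP(\|\varphi_{r,t}(x)\|>\sqrt dR)\le\PP(\|\varphi_{r,s+\delta}(x)\|>M)+2d(2/\mathfrak c_M)^\kappa\varepsilon(R)^{1/\kappa}.
\]
The first term is small for large $M$, uniformly in $r$, because $s+\delta-r\le\ell$. The second one is then small for large $R$. The times $t\in[r,r+\ell]$ are covered by the bound on compact time intervals. This proves (T) for $g$ in the dense set $\{g_0\cdot r\,;\,r\ge0\}$, hence on $\K$ by lower semicontinuity.
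\\
\\
\emph{Step 2.} Assume (T). Fix $M>0$ and $g\in\K$, and put $U:=\varphi^g_{0,\cdot}(-M\ee)$ and $U^*:=\varphi^g_{0,\cdot}(M\ee)$. We have $U\le U^*$ and $\mathrm{diam}\,\varphi^g_{0,t}(\mathbb B_M)\le\|U^*(t)-U(t)\|$.

Consider $R>0$, $n\ge1$, $t\ge n\ell$, and active times $s_j\in[(j-1)\ell,j\ell-\delta]$ for $1\le j\le n$. Put $\lambda:=2Re^{L\delta}$, $k_j:=k_{s_j,\lambda w}$ and $E_j:=\{U(s_j),U^*(s_j)\in\mathbb B_R\}$. The process $U^{k_j}$ coincides with $U$ until $s_j$, and it solves the equation with the forcing term $\sigma_gk_j\ge\lambda\chi(\cdot-s_j)\ee$. By Lemma \ref{overtaking},
\[
U^{k_j}(t)\ge U(t)\textrm{ almost surely},\quad\textrm{and}\quad U^{k_j}(t)\ge U^*(t)\textrm{ on }E_j.
\]
The function $\Psi(x):=(\pi d)^{-1}\sum_i\arctan(x_i)$ is increasing, with values in $]-1/2,1/2[$. Hence
\[
\Psi(U^*(t))-\Psi(U(t))\le\Psi(U^{k_j}(t))-\Psi(U(t))+\mathbf 1_{\Omega\setminus E_j}.
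\]
Averaging over $j$ and applying Lemma \ref{influence} to $F=\Psi(U(t))$, we get
\[
0\le\E(\Psi(U^*(t))-\Psi(U(t)))\le\eta_n(\lambda\|w\|)+\max_j\PP(\Omega\setminus E_j).
\]
By (T), the last term is small for large $R$, uniformly in $g$ and $n$. So, the expectation tends to $0$ as $t\to\infty$, uniformly in $g$. For $x\le y$ in $\mathbb B_R$, we have $\|y-x\|\le\pi d(1+R^2)(\Psi(y)-\Psi(x))$. Using (T) once more, we obtain (S).
\end{proof}

\subsection{Nonexpansive case}
We now suppose that $L=0$, so that the maps $\varphi^g_{s,t}$ and $\psi^g_{s,t}$ are $1$-Lipschitz. Strict contraction is not required in any region.

\begin{theorem}\label{nonexpansive_theorem}
Let Assumption \ref{standing_assumption} hold with $L=0$, and let $\sigma(t_0)$ be invertible for some $t_0$. The following are equivalent:
\begin{itemize}
\item[(i)] Equation (\ref{main_equation}) has a solution on $\R_+$ which is bounded in probability;
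\item[(ii)] it has a solution which is $\theta$-almost periodic in probability;
\item[(iii)] it has Property (AP).
\end{itemize}
\end{theorem}

\begin{proof}
Again, we only have to prove that (i) implies (T) and (S). If $Y$ is as in (i), then $\|\varphi_{r,t}(x)\|\le\|Y(t)\|+\|Y(r)\|+\|x\|$ for $t\ge r\ge0$. This gives (T) by density. In Steps 1 and 2, we show that there are no $g\in\K$ and $x\ne y$ such that
\begin{equation}\label{rigid_pair}
\forall t\ge0,\quad\|\varphi^g_{0,t}(x)-\varphi^g_{0,t}(y)\|=\|x-y\|\quad\textrm{almost surely}.
\end{equation}
Step 3 deduces (S).
\\
\\
\emph{Step 1.} Suppose that (\ref{rigid_pair}) holds. By Lemma \ref{recurrence}, $\sigma_g(t_1)$ is invertible for some $t_1>0$. Put $v:=\psi^g_{0,t_1}(y)-\psi^g_{0,t_1}(x)$. By Lemma \ref{impulse},
\[
\|\psi^g_{t_1,t}(z+v)-\psi^g_{t_1,t}(z)\|=\|x-y\|=\|v\|\textrm{ $;$ }\forall z\in\R^d,\ \forall t\ge t_1.
\]
By the equality case in the triangle inequality, the $1$-Lipschitz map $\psi^g_{t_1,t}$ is affine and isometric on every segment $[z,z+v]$. These segments overlap, so the same holds on the line $\R v$:
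\[
\psi^g_{t_1,t}(\lambda v/\|v\|)=q(t)+\lambda\nu(t)\textrm{ $;$ }\forall\lambda\in\R,
\]
where $q$ and $\nu$ are of class $C^1$, $q(t_1)=0$ and $\|\nu(t)\|=1$. Thus $f_g(t,q+\lambda\nu)=q'+\lambda\nu'$ and, since $L=0$,
\[
\langle f_g(t,z)-q'-\lambda\nu',z-q-\lambda\nu\rangle\le0\textrm{ $;$ }\forall z\in\R^d,\ \forall\lambda\in\R.
\]
As $\langle\nu',\nu\rangle=0$, the left-hand side is affine in $\lambda$. Its slope must vanish, that is,
\begin{equation}\label{linear_identity}
\langle f_g(t,z),\nu(t)\rangle+\langle z,\nu'(t)\rangle=\langle q,\nu\rangle'(t)\textrm{ $;$ }\forall z\in\R^d,\ \forall t\ge t_1.
\end{equation}
Subtracting the same identity at $z=0$, we see that $\|\nu'\|\le\Lambda$, where $\Lambda$ is a Lipschitz constant of the maps $f(t,.)$ on $\mathbb B_1$.
\\
\\
\emph{Step 2.} Put $U:=\varphi^g_{t_1,\cdot}(0)$. Differentiating $\langle U-Z^g(t_1,.),\nu\rangle$ and using (\ref{linear_identity}), we obtain $\langle U(t),\nu(t)\rangle=\langle q(t),\nu(t)\rangle+G(t)$, where
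\[
G(t):=\langle Z^g(t_1,t),\nu(t)\rangle-\int_{t_1}^t\langle Z^g(t_1,u),\nu'(u)\rangle du.
\]
The variable $G(t)$ is centered Gaussian, and $G(t)^k=G(t)+\int_{t_1}^t\langle\nu,\sigma_gk\rangle du$.

Apply Lemma \ref{recurrence} with $\varepsilon$ such that $\varepsilon(\Lambda+\|\sigma(t_0)^{-1}\|)\le1/2$. For $t\ge t_1+n\ell$, it provides $n$ consecutive nonoverlapping intervals $[s_j,s_j+\delta]\subset[t_1,t]$. Put $w_j:=\sigma(t_0)^{-1}\nu(s_j)$ and $k_j:=k_{s_j,w_j}$. On the $j$-th interval,
\[
\langle\nu,\sigma_gw_j\rangle\ge1-\Lambda\delta-\varepsilon\|\sigma(t_0)^{-1}\|\ge1/2,
\]
so $G(t)^{k_j}\ge G(t)+1/2$. Lemma \ref{influence} with $F=\mathbf 1_{\{G(t)>0\}}$ yields
\[
\PP(-1/2<G(t)\le0)\le\eta_n(\|\sigma(t_0)^{-1}\|).
\]
Therefore, the variance of the Gaussian variable $\langle U(t),\nu(t)\rangle$ tends to infinity. This contradicts (T), so (\ref{rigid_pair}) is impossible.
\\
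\\
\emph{Step 3.} Fix $x,y$ and put $m_g(t):=\E(\|\varphi^g_{0,t}(x)-\varphi^g_{0,t}(y)\|)$, a nonincreasing function of $t$. The flow is $1$-Lipschitz and balls are totally bounded, so (S) follows if $\sup_gm_g(t)\to0$ for all $x,y$.

Suppose instead that $m_{g_n}(n^2)\ge\varepsilon>0$ for some sequence $(g_n)$. There is $r_n\in\{0,n,\dots,n^2-n\}$ such that
\begin{equation}\label{small_drop}
m_{g_n}(r_n)-m_{g_n}(r_n+n)\le\|x-y\|/n.
\end{equation}
Put $(U_n,V_n):=(\varphi^{g_n}_{0,r_n}(x),\varphi^{g_n}_{0,r_n}(y))$. By (T), along a subsequence, $g_n\cdot r_n$ converges to some $g$ and the law of $(U_n,V_n)$ converges to some $\mu$. The variables $\|U_n-V_n\|$ are uniformly bounded and have mean at least $\varepsilon$. So, the support of $\mu$ contains a point $(x_*,y_*)$ with $x_*\ne y_*$. Since (\ref{rigid_pair}) fails for $(g,x_*,y_*)$, there exist $T,c>0$ such that
\[
\PP(\|\varphi^g_{0,T}(x_*)-\varphi^g_{0,T}(y_*)\|<\|x_*-y_*\|-5c)>0.
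\]
For large $n$ in the subsequence, the probabilities of the events
\begin{align*}
E_n&:=\{\|U_n-x_*\|<c,\ \|V_n-y_*\|<c\},\\
E_n'&:=\{\|\varphi^{g_n}_{r_n,r_n+T}(x_*)-\varphi^{g_n}_{r_n,r_n+T}(y_*)\|<\|x_*-y_*\|-5c\}
\end{align*}
are thus bounded away from $0$. So is $\PP(E_n\cap E_n')$, by Lemma \ref{decoupling}. On $E_n\cap E_n'$, the distance between the two solutions is at least $\|x_*-y_*\|-2c$ at time $r_n$, and at most $\|x_*-y_*\|-3c$ at time $r_n+T$. Elsewhere it does not increase. Hence $m_{g_n}(r_n)-m_{g_n}(r_n+T)\ge c\,\PP(E_n\cap E_n')$, which contradicts (\ref{small_drop}).
\end{proof}

\subsection{Scalar case}
In dimension one, the adaptedness can be removed from Theorem \ref{cooperative_theorem}. A new phenomenon then appears: the bounded solution to $dX=Xdt+dB$ depends on the future of the noise and is repelling. We shall see that, for Lipschitz drifts, there is no third possibility.

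If $f$ is globally Lipschitz in $x$, the maps $\varphi^g_{s,t}$ and $\psi^g_{s,t}$ are increasing homeomorphisms of $\R$, and we put $\varphi^g_{t,s}:=(\varphi^g_{s,t})^{-1}$. A process $X$ solves Equation (\ref{main_equation}) if and only if $t\mapsto-X(-t)$ solves the \emph{reversed equation}, which has coefficients $f(-t,-x)$ and $\sigma(-t)$ and is driven by the fBm $t\mapsto-B(-t)$. The flow of the reversed equation is $x\mapsto-\varphi_{-s,-t}(-x)$. The reversal exchanges $\theta_\tau$ and $\theta_{-\tau}$, so it preserves $\theta$-almost periodicity. It also preserves the assumptions of the next theorem.

\begin{theorem}\label{scalar_theorem}
Let Assumption \ref{standing_assumption} hold with $d=1$ and $\sigma\not\equiv0$, and suppose that $|f(t,x)-f(t,y)|\le L|x-y|$ for all $t,x,y$. The following are equivalent:
\begin{itemize}
\item[(i)] Equation (\ref{main_equation}) has a solution on a half-line which is bounded in probability;
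\item[(ii)] it has a solution which is $\theta$-almost periodic in probability;
\item[(iii)] Equation (\ref{main_equation}) or the reversed equation has Property (AP).
\end{itemize}
In particular, at most one solution on $\R$ is bounded in probability, and such a solution is $\theta$-almost periodic in probability.
\end{theorem}

\begin{proof}
Only the implication from (i) to (iii) needs a proof. Assumption \ref{cooperative_assumption} holds, and we keep the associated $w$, $\delta$ and $\ell$. By Proposition \ref{criterion} and Step 2 of the proof of Theorem \ref{cooperative_theorem}, it suffices to establish (T) for one of the two equations. This takes four steps.
\\
\\
\emph{Step 1.} We express (i) in terms of the flow. Let $Y$ be a bounded solution on a half-line $I$, and put $\varepsilon(R):=2\sup_{t\in I}\PP(|Y(t)|>R)$. We claim that, for all $g\in\K$, $R>0$ and $s,t\in\R$ in any order,
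\begin{equation}\label{crossing}
\PP(\varphi^g_{s,t}(-R)>R)\le\varepsilon(R)\quad\textrm{and}\quad\PP(\varphi^g_{s,t}(R)<-R)\le\varepsilon(R).
\end{equation}
Indeed, if $s,t\in I$ and $|Y(s)|,|Y(t)|\le R$, then $\varphi_{s,t}(-R)\le Y(t)\le R$ and $\varphi_{s,t}(R)\ge Y(t)\ge-R$. So, for fixed $s,t\in\R$, (\ref{crossing}) holds for $g=g_0\cdot\tau$ with $\tau$ in a half-line. It extends to $\K$ by lower semicontinuity.
\\
\\
\emph{Step 2.} We show that solutions cannot escape both forward and backward in time, in opposite directions. Put
\[
\mathsf f_R^\pm(g,x):=\sup_{t\ge0}\PP(\pm\varphi^g_{0,t}(x)>R)\quad\textrm{and}\quad\mathsf b_R^\pm(g,z):=\sup_{r\ge0}\PP(\pm\varphi^g_{0,-r}(z)>R).
\]
These quantities are nonincreasing in $R$ and lower semicontinuous in $g$. We claim that, for all $x,z\in\R$, there is a constant $\mathfrak c_{x,z}$ such that
\begin{equation}\label{product}
\mathsf f_R^\pm(g\cdot\ell,x)\,\mathsf b_R^\mp(g,z)\le\mathfrak c_{x,z}\,\varepsilon(R)^{1/\kappa^2}\textrm{ $;$ }\forall g\in\K,\ \forall R>0.
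\end{equation}
For every $g$, there is $t_1\in]0,\ell]$ with $\sigma_g(t_1)\ne0$, and $\psi^g_{t_1,\ell}$ is onto. By Lemma \ref{impulse}, the law of $\varphi^g_{0,\ell}(z)$ has full support. So, $c:=\min_g\PP(\varphi^g_{0,\ell}(z)>x)>0$. For $r,t\ge0$, consider
\begin{gather*}
E_1:=\{\varphi^g_{0,-r}(z)<-R\}=\{\varphi^g_{-r,0}(-R)>z\},\\
E_2:=\{\varphi^g_{0,\ell}(z)>x\},\quad E_3:=\{\varphi^g_{\ell,\ell+t}(x)>R\}.
\end{gather*}
On their intersection, $\varphi^g_{-r,\ell+t}(-R)>R$. By (\ref{crossing}) and two applications of Lemma \ref{decoupling},
\[
\varepsilon(R)\ge(c\,\PP(E_1)\PP(E_3))^{\kappa^2}.
\]
This is (\ref{product}) with the upper signs. The other case is symmetric.
\\
\\
\emph{Step 3.} We show that a forward solution and a backward solution are seldom in a bounded set at the same time. Consider $g\in\K$, $x,z\in\R$, $R>0$, $t\ge n\ell$, and active times $s_j\in[(j-1)\ell,j\ell-\delta]$ for $1\le j\le n$. Put
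\[
U:=\varphi^g_{0,\cdot}(x),\quad V:=\varphi^g_{t,\cdot}(z),\quad Q_j:=\{|U(s_j)|\le R,\ |V(s_j)|\le R\}
\]
and $\lambda:=(2R+1)e^{L\delta}$. We claim that
\begin{equation}\label{exclusion}
\frac1n\sum_{j=1}^n\PP(Q_j)\le2\eta_n(\lambda|w|).
\end{equation}
Let $k_j:=k_{s_j,\lambda w}$ and $F:=\mathbf 1_{\{U(t)>z\}}$. By Lemma \ref{overtaking}.(1), $F^{-k_j}\le F^{k_j}$. On $Q_j$, Lemma \ref{overtaking}.(2) gives
\[
U^{-k_j}(t)\le V(t)=z<\varphi^g_{s_j,t}(V(s_j)+1)\le U^{k_j}(t).
\]
Hence $\mathbf 1_{Q_j}\le F^{k_j}-F^{-k_j}$, and (\ref{exclusion}) follows from Lemma \ref{influence}.
\\
\\
\emph{Step 4.} Fix $M>0$ with $\varepsilon(M)\le1/8$. By (\ref{product}) and the monotonicity in $R$, at least one of $\mathsf f_R^+(g_0\cdot\ell,M)$ and $\mathsf b_R^-(g_0,-M)$ tends to $0$ as $R\to\infty$. The second quantity is of the form $\mathsf f_R^+(.,M)$ for the reversed equation, to which Steps 1 to 3 apply with the same function $\varepsilon$. After a reversal if necessary, we may therefore assume that
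\[
\lim_{R\to\infty}\mathsf f_R^+(g_*,M)=0\quad\textrm{for one }g_*\in\K.
\]
It remains to make this one-sided bound two-sided and uniform over $\K$.

Let $R\ge M$ be any number such that $\mathsf f_R^+(g_*,M)\le1/8$. Choose $n$ such that the right-hand side of (\ref{exclusion}) is at most $1/8$, and let $t\ge n\ell$. Apply Step 3 with $g=g_*$, $x=M$ and $z=\pm M$. By (\ref{crossing}), $\PP(U(s_j)<-R)\le1/8$, so $\PP(|U(s_j)|>R)\le1/4$ for every $j$. There is also a $j$ with $\PP(Q_j)\le1/8$. For this $j$,
\[
\PP(|V(s_j)|>R)\ge5/8.
\]
If $z=-M$, then (\ref{crossing}) gives $\PP(V(s_j)>R)\le1/8$, so $\PP(V(s_j)<-R)\ge1/2$. If $z=M$, we get $\PP(V(s_j)>R)\ge1/2$ in the same way. Thus
\[
\mathsf b_R^-(g_*\cdot t,-M)\ge1/2\quad\textrm{and}\quad\mathsf b_R^+(g_*\cdot t,M)\ge1/2\textrm{ $;$ }\forall t\ge n\ell.
\]
By (\ref{product}), for every $x\in\R$,
\[
\mathsf f_R^\pm(g,x)\le2\mathfrak c_{x,\mp M}\,\varepsilon(R)^{1/\kappa^2}
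\]
for all $g$ in the dense set $\{g_*\cdot t\,;\,t\ge(n+1)\ell\}$. By lower semicontinuity, this holds for all $g\in\K$. Since $R$ can be taken arbitrarily large, (T) is proved.
\end{proof}

\begin{remark}[The noise is needed]
The equation $x'=-x+2\tanh(x)$ has three constant solutions, together with bounded strictly monotone solutions, which are not almost periodic. So, Theorems \ref{cooperative_theorem} and \ref{scalar_theorem} fail for $\sigma\equiv0$. The equation $x'=0$ shows the same for Theorem \ref{nonexpansive_theorem}.
\end{remark}

\noindent
Periodicity and integrability require no further work.

\begin{proposition}\label{periodic_solutions}
Let $X$ be the $\theta$-almost periodic solution given by Proposition \ref{criterion} or by one of Theorems \ref{cooperative_theorem}, \ref{nonexpansive_theorem} and \ref{scalar_theorem}.
\begin{enumerate}
\item If $f(.,x)$, $x\in\R^d$, and $\sigma$ are $\tau$-periodic, then $X$ is $\theta$-$\tau$-periodic.
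\item If $\sup_t\E(\|X(t)\|^{p'})<\infty$, then $X$ is $\theta$-almost periodic in $p$-mean for $1\le p<p'$.
\end{enumerate}
\end{proposition}

\begin{proof}
In case (1), $\mathfrak T_\tau X$ is a solution which is bounded in probability, so it equals $X$. Item (2) follows from Remark \ref{remark_tilde}, because $d_0$ and $d_p$ are uniformly equivalent on bounded subsets of $\LL^{p'}$.
\end{proof}

\section{Application to Equation (\ref{semilinear_equation}) and optimality}\label{section_semilinear}
In this section, $f(t,x)=Ax+b(t,x)$ unless otherwise stated, and $S(t):=e^{At}$.

\begin{assumption}\label{semilinear_assumption}
\begin{enumerate}
\item There exist $\mathfrak c_S,\mathfrak m_S>0$ such that $\|S(t)\|\le\mathfrak c_Se^{-\mathfrak m_St}$ for $t\ge0$.
\item $b$ is almost periodic in $t$, uniformly on compact sets, and $\mathfrak c_b$-Lipschitz in $x$. The function $\sigma$ satisfies Assumption \ref{standing_assumption}.(3).
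\item There exist $\mathfrak m_0,\mathfrak m_1\ge0$ such that $\|b(t,x)\|\le\mathfrak m_0+\mathfrak m_1\|x\|$ and $\mathfrak c_S\mathfrak m_1<\mathfrak m_S$.
\end{enumerate}
\end{assumption}

\noindent
Recall that $\rho=\mathfrak c_S\mathfrak c_b/\mathfrak m_S$. Condition (3) holds with $\mathfrak m_1=\mathfrak c_b$ if $\rho<1$. It also holds for every bounded $b$, whatever the value of $\rho$.

\subsection{Almost periodicity in $p$-mean}
Under Assumption \ref{semilinear_assumption}, the boundedness required in Section \ref{section_ap_solutions} is automatic.

\begin{theorem}\label{semilinear_theorem}
Let Assumption \ref{semilinear_assumption} hold, together with one of the following conditions:
\begin{itemize}
\item[(a)] $\rho<1$;
\item[(b)] $\rho=1$, and $\sigma(t_0)$ is invertible for some $t_0$;
\item[(c)] Assumption \ref{cooperative_assumption} holds (for instance, $d=1$ and $\sigma\not\equiv0$), and $\rho$ is arbitrary.
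\end{itemize}
Then Equation (\ref{semilinear_equation}) has Property (AP), and its unique bounded solution is $\theta$-almost periodic in $p$-mean for every $p\ge1$. It is $\theta$-$\tau$-periodic if the coefficients are $\tau$-periodic.
\end{theorem}

\begin{proof}
\emph{Step 1.} We bound the moments. Put $U:=\varphi^g_{0,\cdot}(x)$ and $b_g(t,y):=f_g(t,y)-Ay$. By variation of constants,
\[
U(t)=S(t)x+\int_0^tS(t-u)b_g(u,U(u))du+O(t),
\]
where $O(t):=S(t)Z^g(0,t)-\int_0^tAS(t-u)Z^g(u,t)du$. The $\LL^p$-norm of $Z^g(u,t)$ is at most a constant times $1+t-u$. So, $O(t)$ is bounded in $\LL^p$, uniformly in $g$ and $t$. The $\LL^p$-norm $N(t)$ of $U(t)$ is locally bounded by (\ref{a_priori}), and
\[
N(t)\le\mathfrak c_{p,x}+\frac{\mathfrak c_S\mathfrak m_1}{\mathfrak m_S}\sup_{u\in[0,t]}N(u).
\]
Hence $N$ is bounded, uniformly in $g$. In particular, (T) holds.
\\
\\
\emph{Step 2.} We prove Property (AP). In case (c), Theorem \ref{cooperative_theorem} applies. In case (b) with $\mathfrak c_S=1$, we have $\langle Ax,x\rangle\le-\mathfrak m_S\|x\|^2$ and $\mathfrak c_b=\mathfrak m_S$. We can then take $L=0$, and Theorem \ref{nonexpansive_theorem} applies.

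In the remaining cases, $\mathfrak c_b\int_0^\infty\|S(t)\|dt<1$. This is clear in case (a). In case (b) with $\mathfrak c_S>1$, it holds because the bound on $\|S(t)\|$ is strict near $t=0$. Iterating the variation of constants formula, we get $\|\varphi^g_{0,t}(x)-\varphi^g_{0,t}(y)\|\le r(t)\|x-y\|$, where
\[
r:=\sum_{n\ge0}\mathfrak c_b^n\|S(.)\|^{*(n+1)}
\]
and the convolutions are taken on $\R_+$. This series converges uniformly and each of its terms vanishes at infinity. So (S) holds, and Proposition \ref{criterion} applies.

In all cases, $X(t)$ is the limit in probability of $\varphi_{s,t}(0)$ as $s\to-\infty$. By Step 1 and Fatou's lemma, $X$ is bounded in every $\LL^p$. Proposition \ref{periodic_solutions} ends the proof.
\end{proof}

\noindent
Letting the initial time tend to $-\infty$ in the variation of constants formula shows that $X$ is also a solution in the mild sense of \cite{MRF20}.
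\\
\\
\textbf{Practical examples:}
\begin{enumerate}
\item For all $K\in\R$, $\varepsilon\ne0$ and $H\in]0,1[$, Theorem \ref{semilinear_theorem}.(c) applies to
\[
dX(t)=(-X(t)+K\arctan(X(t))+\cos(t)+\cos(\pi t))dt+\varepsilon\sin(t)dB(t).
\]
With $A=-1$, the condition $\rho<1$ would require $|K|<1$.
\item Theorem \ref{cooperative_theorem} also covers superlinear drifts, such as the coupled double wells
\[
f_i(t,x)=-x_i^3+\sum_{j=1}^da_{ij}(t)x_j+h_i(t),
\]
with almost periodic coefficients, $a_{ij}\ge0$ for $i\ne j$, and $\sigma$ as in Assumptions \ref{standing_assumption} and \ref{cooperative_assumption}. A single fBm acting equally on all coordinates is allowed. Indeed, $\langle f(t,x)-f(t,y),x-y\rangle\le\mathfrak c-\|x-y\|^2$. Let $O$ be as in Step 1 above with $A=-\mathrm{Id}$. Then $Y:=\varphi_{0,\cdot}(0)-O$ satisfies
\[
(\|Y\|^2)'\le2\mathfrak c-\|Y\|^2+\|f(t,O)+O\|^2,
\]
so $\varphi_{0,\cdot}(0)$ is bounded in every $\LL^p$.
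\item Let $d=1$ and $\sigma=1$, and let $f$ be as in Theorem \ref{scalar_theorem}, with $\mathrm{sign}(x)f(t,x)\le-c<0$ for $|x|\ge M$. The drift may be bounded. Considering the last visit to $[-M,M]$ before $t$, we get
\[
|\varphi_{0,t}(0)|\le M+\sup_{s\le t}(|B(t)-B(s)|-c(t-s)).
\]
The right-hand side is finite and its law does not depend on $t$. So, Property (AP) holds by Theorem \ref{cooperative_theorem}. If $\mathrm{sign}(x)f(t,x)\ge c$ instead, it holds for the reversed equation.
\end{enumerate}

\subsection{A counterexample beyond the critical value}
We finally show that the value $1$ in Theorem \ref{semilinear_theorem}.(b) cannot be increased, and that cooperativity cannot be dropped from Theorem \ref{cooperative_theorem}. The construction borrows the alternating sine shears with random phases of Pierrehumbert \cite{PIERREHUMBERT94}. Negative moments of the distance between two trajectories are used in the spirit of Baxendale and Stroock \cite{BS88}.

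\begin{proposition}\label{counterexample}
Let $d=2$ and $H\in]0,1[$. There is an equation with smooth $1$-periodic coefficients, and with $\sigma(t_0)$ invertible for some $t_0$, such that:
\begin{enumerate}
\item for every $\varepsilon>0$, it can be written in the form (\ref{semilinear_equation}) with Assumption \ref{semilinear_assumption} and $\rho<1+\varepsilon$;
\item none of its adapted solutions is $\theta$-almost periodic in probability.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1.} We define the equation. Let $\chi_0,\chi_1,\chi_2$ be smooth nonnegative functions with integral $1$, compactly supported in $]0,1/3[$, $]1/3,2/3[$ and $]2/3,1[$ respectively. Let $K\ge2$. For $t\in[0,1]$, put
\[
b(t,x):=Ke^{-t}(\chi_1(t)\sin(e^tx_2),\chi_2(t)\sin(e^tx_1))\quad\textrm{and}\quad\sigma(t):=e^{-t}\chi_0(t)\mathrm{Id}.
\]
Extend these functions periodically, and take $f(t,x):=-x+b(t,x)$. The function $b$ is bounded and Lipschitz. For $m\ge1$, the decomposition $f(t,x)=-mx+((m-1)x+b(t,x))$ satisfies Assumption \ref{semilinear_assumption} with $\rho\le1+\mathrm{Lip}(b)/m$. This proves (1).

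Solving for $e^{t-n}X(t)$ on the three thirds of $[n,n+1]$, we see that every solution satisfies
\begin{equation}\label{recursion}
X(n+1)=e^{-1}\Gamma(X(n)+G_n)\quad\textrm{with}\quad G_n:=\int_n^{n+1}\chi_0(t-n)dB(t),
\end{equation}
where $\Gamma(x):=(x_1',x_2+K\sin(x_1'))$ and $x_1':=x_1+K\sin(x_2)$. The map $\Gamma$ is a bijection, and its inverse is $(1+K)^2$-Lipschitz for the maximum norm $|.|_\infty$.

Conditionally on $\F_{-\infty}^n$, the coordinates of $G_n$ are independent Gaussian variables, with a common variance which depends neither on $n$ nor on $K$. This variance is positive: the variable $W((\chi_0(\cdot-n),0))$ is independent of $\F_{-\infty}^n$, and its covariance with the first coordinate of $G_n$ is $\int\chi_0^2>0$. A Gaussian variable $\Theta$ with this variance has a density modulo $2\pi$ which is bounded independently of its mean. So, there is a constant $\mathfrak c_1$, independent of $K$, such that
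\begin{equation}\label{negative_moment}
\E(|a+a'\cos(\Theta)|^{-1/4})\le\mathfrak c_1(|a|\vee|a'|)^{-1/4}\textrm{ $;$ }\forall(a,a')\ne(0,0).
\end{equation}
Indeed, this is obvious if $|a'|\le|a|/2$. Otherwise, it follows from
\[
\sup_{c\in\R}\int_{-1}^1|c+y|^{-1/4}(1-y^2)^{-1/2}dy<\infty,
\]
which is a consequence of H\"older's inequality with exponents $3$ and $3/2$.
\\
\\
\emph{Step 2.} We show that, for large $K$, adapted trajectories repel each other. Let $\Delta_n:=X^*(n)-X(n)\ne0$ be the difference between two adapted sequences satisfying (\ref{recursion}). Write $\Delta_n=(u,v)$ and $\zeta:=X(n)+G_n$. Then $\Delta_{n+1}=e^{-1}(u',v')$, where
\begin{align*}
u'&=u+2K\sin(v/2)\cos(\zeta_2+v/2),\\
v'&=v+2K\sin(u'/2)\cos(\zeta_1+K\sin(\zeta_2)+u'/2).
\end{align*}
Suppose first that $|\Delta_n|_\infty\le1/(1+K)$. Then $|v|\le1$ and $|u'|\le1$. Note that $2|\sin(y/2)|\ge|y|/2$ for $|y|\le1$, and that $u'$ does not depend on $\zeta_1$. Applying (\ref{negative_moment}) to $\zeta_1$ and then to $\zeta_2$, we get
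\[
\E(|v'|^{-1/4}\,|\,\F_{-\infty}^n)\le\mathfrak c_1(2/K)^{1/4}\E(|u'|^{-1/4}\,|\,\F_{-\infty}^n)\le\mathfrak c_1^2(2/K)^{1/4}|\Delta_n|_\infty^{-1/4}.
\]
If $|\Delta_n|_\infty>1/(1+K)$, then $|\Delta_{n+1}|_\infty\ge e^{-1}(1+K)^{-3}$. We now fix $K$ such that $\mathfrak c_1^2(2e/K)^{1/4}\le1/2$. Combining the two cases,
\begin{equation}\label{repulsion}
\E(|\Delta_{n+1}|_\infty^{-1/4})\le\tfrac12\E(|\Delta_n|_\infty^{-1/4})+e^{1/4}(1+K)^{3/4}.
\end{equation}
\emph{Step 3.} Suppose that $X$ is an adapted solution which is $\theta$-almost periodic in probability. Put $k:=(\chi_0,0)$ and $\Delta_n:=X(n)^k-X(n)$. The sequence $(X(n)^k)$ is adapted and satisfies (\ref{recursion}) for $n\ge1$. By adaptedness, $X(0)^k=X(0)$, whereas $G_0^k=G_0+(\int\chi_0^2,0)$. Hence $|\Delta_1|_\infty$ is bounded from below by a positive constant. By (\ref{repulsion}),
\begin{equation}\label{no_collapse}
\sup_{n\ge1}\E(|\Delta_n|_\infty^{-1/4})<\infty.
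\end{equation}
On the other hand, $\{\widetilde X(n)\,;\,n\ge1\}$ is relatively compact in $\LL^0$ by Remark \ref{remark_tilde}. So, for every $\varepsilon>0$, there exist $r>0$ and $\F_{n-r}^{n+r}$-measurable variables $F_n$ such that $d_0(X(n),F_n)\le\varepsilon$ for all $n$. For $n\ge r+1$, we have $F_n^k=F_n$. By (\ref{cameron_martin}) and the Cauchy--Schwarz inequality,
\[
d_0(X(n)^k,X(n))\le d_0(X(n)^k,F_n^k)+d_0(F_n,X(n))\le\E(\mathcal E(k)^2)^{1/2}\sqrt\varepsilon+\varepsilon.
\]
Thus $\Delta_n\to0$ in probability, which contradicts (\ref{no_collapse}).
\end{proof}

\begin{remark}
In this example, every solution with a deterministic initial value is bounded on $\R_+$ in all the spaces $\LL^p$, by Step 1 of the proof of Theorem \ref{semilinear_theorem}. Proposition \ref{counterexample} concerns adapted solutions, such as those constructed in \cite{MRF20} and in Theorem \ref{semilinear_theorem}. It does not exclude anticipating $\theta$-almost periodic solutions.
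\end{remark}

\end{document}
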